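\documentclass[runningheads]{llncs}
\usepackage{amssymb,amsmath}
\usepackage{algorithmic,algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\la}{\lambda}
\newcommand{\tla}{\tilde\lambda}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{The Exact Threshold of Multi-Slice Clustering, and Polynomial-Time Triclustering Below It}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Exact Threshold of Multi-Slice Clustering}
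\institute{}
\maketitle

\begin{abstract}
Multi-slice clustering (MSC) finds a tricluster in a noisy $m_1\times m_2\times m_3$ tensor by scoring the slices through their top eigenvectors. For a rank-one signal of norm $\gamma$ carried by $l$ slices with comparable sides, we prove that the scores separate the cluster as soon as $\gamma^2$ exceeds $l\sqrt{m_2m_3}$. This weakens the known condition by a factor of order $m_1$ and needs no similarity assumption. Below this value, every rule based on the top eigenpairs fails. We then give a polynomial-time multi-slice algorithm that passes this barrier without knowing the cluster sizes. For an $l\times l\times l$ cluster in dimension $n\ge l^2$ it needs $\gamma^2$ of order $l^3\log(e+n/l^2)$, against $\min\{l^3\log n,n^{3/2}\}$ for earlier methods. Its guarantee covers unequal dimensions and sizes, and it matches a low-degree lower bound up to a constant when some modes are sparse and the others are dense.
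\end{abstract}

\section{Introduction}

Suppose that the activity of $m_1$ genes is recorded in $m_2$ tissues at $m_3$ dates. The records form a $3$-order tensor, and a group of genes acting in a few tissues on a few dates appears as a low-rank block. Triclustering asks for the three index sets of this block. We work with a rank-one block of norm $\gamma$ and sides $l_1,l_2,l_3$, observed in Gaussian noise.

Andriantsiory, Ben Geloun and Lebbah \cite{MSC} introduced multi-slice clustering (MSC), which does not take the sides as input. It gives each slice a score $d_i$ and cuts the sorted scores at their largest gap. Their main theorem bounds the spread of the scores in the cluster by $l_1\epsilon/2+\sqrt{\log(m_1-l_1)}$, assuming that the slices of the cluster are $\epsilon$-similar with $\epsilon\le(m_1-l_1)^{-2}$. Their second theorem separates the cluster from the other slices under a condition that amounts to $\gamma^2\gtrsim l_1m_1(m_2+m_3)$. The method was later extended to several clusters \cite{DBSCAN,MCAM}.

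Stronger guarantees are known for other methods. Let all dimensions be $n$ and all sides be $l$. Unfolding succeeds when $\gamma^2\gtrsim n^{3/2}$ \cite{MR,HSS}. Luo and Zhang \cite{LZ} recover the cluster when $\gamma^2\gtrsim\min\{l^3\log n,n^{3/2}\}$, up to logarithms in the second term. Choo and d'Orsi \cite{CdO} reach $l^3\log n/k^2$ in time $\cO(n^{3+k})$ and prove a low-degree lower bound. Feizi et al.\ \cite{FJT} analyse tests on the energies of slices and fibers, and Zhang and Han \cite{ZH} analyse thresholded power iterations. If the block is known to be positive and $l\gg\sqrt n$, sums of entries are informative and the threshold is lower \cite{LZ,FS}. Here the signs are unknown.

We first determine when MSC works. The scores concentrate around two well-separated values as soon as $\gamma^2>(1+\eta)l_1\sqrt{m_2m_3}$, for any cluster size. This is the Baik--Ben Arous--P\'ech\'e (BBP) threshold \cite{BBP,BGN} of a single slice, and we show that nothing computed from the top eigenpairs works below it. We then go below it by starting from sums of a few slices and amplifying their correlation with the signal. The resulting guarantee improves on the bounds above by unbounded factors in several regimes. For matrices, the corresponding removal of a logarithm is due to Deshpande and Montanari \cite{DM}.

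Section \ref{sec:problem} sets up the model. Section \ref{sec:method} states the theorems and the algorithm, section \ref{sec:compare} compares them with earlier guarantees, and section \ref{sec:ccl} concludes. The proofs are in the supplementary material after the references.

\section{Problem formulation}\label{sec:problem}

\noindent{\bf Notation --}
We write $[n]=\{1,\dots,n\}$, $\|M\|$ for the operator norm and $M^t$ for the transpose. Both $f=\cO(g)$ and $f\lesssim g$ mean $|f|\le Cg$, where $C$ depends only on the parameters that the statement declares fixed. We write $f\asymp g$ if both bounds hold and $f\ll g$ if $f/g\to0$. The letters $(a,b,c)$ denote an ordering of the three modes. Contracting $\cT$ with $\bx_a\in\R^{m_a}$ gives an $m_b\times m_c$ matrix $\cT(\bx_a)$. Further contractions give the vector $\cT(\bx_a,\bx_b)\in\R^{m_c}$ and the number $\cT(\bx_1,\bx_2,\bx_3)$.

We observe
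\begin{equation}\label{eq:model}
\cT=\gamma\,\bw_1\otimes\bw_2\otimes\bw_3+\cZ\in\R^{m_1\times m_2\times m_3},
\end{equation}
where $\cZ$ has i.i.d.\ standard normal entries. The unit vector $\bw_a$ has support $J_a$, of size $l_a$.

\begin{definition}[Flat factors, exact recovery]
The factor $\bw_a$ is $A$-flat if $A^{-1}\le\sqrt{l_a}\,|\bw_a(i)|\le A$ for all $i\in J_a$, and flat if $A=1$. Exact recovery means returning the supports without error.
\end{definition}

\section{Method}\label{sec:method}

\noindent{\bf Multi-slice clustering --}
We recall the scores of \cite{MSC} in the first mode. Let $T_i=\cT(i,:,:)$ and let $(\la_i,\bv_i)$ be the top eigenpair of $T_i^tT_i$, with $\bv_i$ a unit vector defined up to sign. Put
\[
\tla_i=\frac{\la_i}{\max_j\la_j},\qquad c_{ij}=\tla_i\tla_j|\ip{\bv_i}{\bv_j}|,\qquad d_i=\sum_{j\in[m_1]}c_{ij}.
\]
Write $l=l_1$ and $\theta=\gamma/\sqrt l$. The first two theorems use the following setting.
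\begin{itemize}
\item[(H)] The factor $\bw_1$ is flat and $1\le l<m_1$. The unit vectors $\bw_2,\bw_3$ are arbitrary. For a fixed $K$ we have $n\le m_2,m_3\le Kn$, with $n\to\infty$ and $\log m_1\ll n$.
\end{itemize}

\begin{theorem}\label{thm1}
Fix $\eta>0$. Assume {\rm(H)} and $\theta^2\ge(1+\eta)\sqrt{m_2m_3}$. Let $\tau=\sqrt{\log(m_1n)}$, $\nu=(m_1-l)/n$, and
\[
\Delta=\tau\Big(\frac l\theta+\frac n{\theta^2}(\sqrt\nu+\nu)\Big),\qquad G=l+\frac{n^{3/2}\nu}{\theta^2}.
\]
Then $\Delta\ll G$. There are deterministic numbers with $d_{\rm in}-d_{\rm out}\gtrsim G$ such that, for large $n$ and with probability at least $1-(m_1n)^{-1}$,
\[
\max_{i\in J_1}|d_i-d_{\rm in}|\lesssim\Delta,\qquad \max_{i\notin J_1}|d_i-d_{\rm out}|\lesssim\Delta .
\]
\end{theorem}
\begin{proof}
See supplementary material, section \ref{pf1}.
\end{proof}

No similarity is assumed here. If one does assume $c_{ij}\ge1-\epsilon/2$ on $J_1\times J_1$, as in \cite{MSC}, the same proof bounds the spread in the cluster by $l\epsilon/2+\cO(\tau n(\sqrt\nu+\nu)/\theta^2)$. For $m_1\asymp n$ and the signal strength $\theta^2\gtrsim nm_1$ used for separation in \cite{MSC}, the second term is $\cO(\sqrt{\log n}/n)$ instead of $\sqrt{\log(m_1-l)}$.

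The constant in the hypothesis of theorem \ref{thm1} cannot be lowered.

\begin{theorem}\label{thm2}
Fix $\eta>0$. Assume {\rm(H)}, $m_1-l\to\infty$ and $\theta^2\le(1-\eta)\sqrt{m_2m_3}$. Let $J_1$ be uniform among the sets of size $l$. Any estimator that is a function of $(\la_i,\bv_i\bv_i^t)_{i\in[m_1]}$ equals $J_1$ with probability $o(1)$, even if it is given $\gamma$, $l$, $\bw_2$ and $\bw_3$.
\end{theorem}
\begin{proof}
See supplementary material, section \ref{pf2}.
\end{proof}

\begin{corollary}\label{cor}
Assume {\rm(H)} and $m_1-l\to\infty$. Sort the scores and keep the indices above the largest gap. The probability that this set is $J_1$ tends to $1$ if $\gamma^2\ge(1+\eta)l\sqrt{m_2m_3}$, and to $0$ if $\gamma^2\le(1-\eta)l\sqrt{m_2m_3}$.
\end{corollary}
\begin{proof}
In the first case, theorem \ref{thm1} gives one gap of size $\gtrsim G$, and all other gaps are $\cO(\Delta)$. In the second case theorem \ref{thm2} applies, because the rule is equivariant under permutations of the slices.
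\end{proof}

\noindent{\bf Below the threshold --}
With comparable dimensions, MSC therefore needs $\gamma^2$ to reach $\max_a l_a\sqrt{m_bm_c}$ in order to find all three sets. We replace this maximum by a minimum, and we also exploit sparsity inside the slices. Let $N=\max_a m_a$ and $L_b=\log(e+m_b/l_b^2)$, and define
\begin{equation}\label{eq:Lambda}
\Lambda=\min_{(a,b,c)}\ l_a\cdot\min\Big\{\sqrt{m_bm_c},\ \ l_bl_c\log\Big(1+\frac{\sqrt{m_cL_b}}{l_c}\Big)\Big\}.
\end{equation}

A \emph{copy of share $\pi$} is a tensor distributed as \eqref{eq:model} with $\gamma$ replaced by $\sqrt\pi\,\gamma$. Independent copies with any shares of sum at most $1$ can be produced from $\cT$. Complete the shares to sum $1$, take an orthogonal matrix whose first column lists their square roots, and apply it to $\cT$ and to independent pure-noise tensors.

Let $U_k$ be the set of vectors with $k$ nonzero entries, all equal to $\pm k^{-1/2}$. Let $S_h(y)={\rm sign}(y)(|y|-h)_+$, applied entrywise. Put $H=\lceil2\sqrt{\log N}\rceil$ and $R=2\lceil\log_2\log N\rceil+3$.

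\begin{algorithm}[t]
\caption{Amplified multi-slice clustering}\label{algo}
\begin{algorithmic}[1]
\REQUIRE tensor $\cT$, integer $k\ge1$, real $\delta\in(0,1)$
\ENSURE sets $\hat J_1,\hat J_2,\hat J_3$
\STATE Split $\cT$ into independent copies $\cA,\cB,\cC$ of share $\delta/4$ each, $\cT^{(j)}$ of share $\pi_j=\delta/(8j^2)$ for $j\in[R]$, and $\cF$ of share $1-\delta$.
\STATE Start a list $\cL$ with the triple of top left singular vectors of the three unfoldings of $\cA$.
\FOR{each ordering $(a,b,c)$ and each $\bx_a\in U_k$}
\STATE Add to $\cL$ all triples in which $\bx_b$ is a coordinate vector or the top left singular vector of $\cA(\bx_a)$, and $\bx_c$ is the first coordinate vector.
\ENDFOR
\FOR{$j=1,\dots,R$}
\STATE For each triple present at the start of this round, each mode $c$ and each $h\in\{0,\dots,H\}$, add the triple in which $\bx_c$ is replaced by the normalization of $S_h(\cT^{(j)}(\bx_a,\bx_b))$, if this vector is nonzero.
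\ENDFOR
\STATE Select the triple of $\cL$ that maximizes $|\cB(\bx_1,\bx_2,\bx_3)|$.
\STATE For each mode $c$, let $\by_c=\cC(\bx_a,\bx_b)$ and $\hat J_c=\{i:|\by_c(i)|>\sqrt{2\log m_c}\}$. Let $\hat\bw_c$ be the normalized restriction of $\by_c$ to $\hat J_c$.
\STATE For the mode $c$ with the smallest $\|\by_c\|_\infty$, replace $\hat J_c$ by the set of $i$ such that $|\cF(\hat\bw_a,\hat\bw_b)(i)|>\sqrt{2\log m_c}$.
\end{algorithmic}
\end{algorithm}

Algorithm \ref{algo} borrows Gaussian splitting from \cite{LZ,CdO}, the search over $U_k$ from \cite{DKWB,CdO}, and thresholded power steps from work such as \cite{ZH}. It differs from these methods in that a starting triple need not stand out from the noise. All triples are kept, and selection takes place only after $\cO(\log\log N)$ rounds of amplification.

\begin{theorem}\label{thm3}
Fix $A\ge1$ and $\eta,\zeta>0$. There are constants $C_0=C_0(\eta)$ and $k=k(A,\eta,\zeta)$ with the following property. Let $N\to\infty$, let the three factors be $A$-flat with $\min_al_a\ge\log^3N$, and assume
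\begin{gather}
\gamma^2\ge\min\{\zeta\Lambda,\ C_0\sqrt{m_1m_2m_3}\},\label{eq:comp}\\
\gamma\min_{i\in J_a}|\bw_a(i)|\ge(1+\eta)\big(\sqrt{2\log m_a}+\sqrt{2\log l_a}\big),\qquad a=1,2,3.\label{eq:stat}
\end{gather}
Then algorithm \ref{algo}, with $\delta=\eta/(1+\eta)$, returns $(J_1,J_2,J_3)$ with probability $1-o(1)$.
\end{theorem}
\begin{proof}
See supplementary material, section \ref{pf3}.
\end{proof}

Condition \eqref{eq:stat} is necessary, constant included, by a standard argument (compare \cite{BIS}). Take $\bw_a$ flat and nonnegative, with a uniform support of size $l_a\le m_a/2$, and reveal the other two factors. A sufficient statistic is $\gamma\bw_a+\bz$ with $\bz$ standard normal, and the Bayes rule keeps its $l_a$ largest entries. The smallest entry in $J_a$ is $\gamma/\sqrt{l_a}-(1+o(1))\sqrt{2\log l_a}$, and the largest outside is $(1+o(1))\sqrt{2\log m_a}$. So the rule fails if $\gamma/\sqrt{l_a}\le(1-\eta)(\sqrt{2\log m_a}+\sqrt{2\log l_a})$.

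For condition \eqref{eq:comp} we give a lower bound against low-degree polynomials, which adapts that of \cite{CdO} to unequal modes. Let $\E_0$ refer to pure noise. Let $\E_1$ refer to \eqref{eq:model} with independent flat factors, each with a uniform support of size $l_a$ and uniform signs. Define
\[
{\rm Adv}_D=\sup_{\deg f\le D}\frac{\E_1f(\cT)}{\sqrt{\E_0f(\cT)^2}},\qquad \psi_a(D)=l_a\log\Big(1+\frac{\sqrt{m_aD}}{l_a}\Big).
\]
Functions of the form $\psi_a$ also govern the detection of a sparse vector \cite{LGS}.

\begin{theorem}\label{thm4}
Let $D\ge1$ and $\Lambda_D=\psi_1(D)\psi_2(D)\psi_3(D)/D^2$. If $\gamma^2\le\Lambda_D/9$, then ${\rm Adv}_D^2\le1+1/D$.
\end{theorem}
\begin{proof}
See supplementary material, section \ref{pf4}.
\end{proof}

\noindent{\bf Computational complexity --}
The list starts with $\cO(N^{k+1})$ triples and grows by a factor of at most $(3H+4)^R=N^{o(1)}$. Each triple costs $\cO(N^3)$ operations, so algorithm \ref{algo} runs in time $N^{k+4+o(1)}$. As usual we assume exact arithmetic, singular value decompositions and Gaussian sampling. The algorithm uses neither $\gamma$ nor the sizes $l_a$.

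\section{Comparison with existing methods}\label{sec:compare}

Our comparison is between proved guarantees, and we report no simulations. Call mode $a$ \emph{sparse} if $l_a^2\le m_aN^{-\beta}$ for a fixed $\beta>0$, and \emph{dense} if $l_a^2\ge m_a\log N$. Table \ref{tab} treats equal dimensions.

\begin{table}[h]
\centering
\begin{tabular}{|l|l|l|}
\hline
{\bf Sides} & {\bf Earlier methods} & {\bf Theorem \ref{thm3}}\\ \hline
$l_1$ sparse, $l_2,l_3$ dense & $l_1n\sqrt{\log n}$ (for $J_1$) & $\zeta l_1n$\\ \hline
$l_1,l_2$ sparse, $l_3$ dense & $l_1l_2\sqrt{n\log n}$ (for $J_1,J_2$) & $\zeta l_1l_2\sqrt{n\log n}$\\ \hline
all equal to $l\le\sqrt n$ & $\min\{l^3\log n,n^{3/2}\}$ & $\zeta l^3\log(e+n/l^2)$\\ \hline
all dense & $n^{3/2}$ & $n^{3/2}$\\ \hline
\end{tabular}
\vspace{0.2cm}
\caption{Sufficient orders of $\gamma^2$ for $m_1=m_2=m_3=n$. The last column is subject to \eqref{eq:stat}, and $\zeta$ is any positive constant.}\label{tab}
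\end{table}

The first two earlier rates are those of the energy tests of \cite{FJT}, so the powers of $n$ in the table are not new. We gain an unbounded factor in the first row. We also gain one in the third row whenever $n^{1/2-o(1)}\le l\ll\sqrt n$. At $l=\sqrt n/(\log n)^{1/3}$ the gain over \cite{LZ,CdO} has order $\log n/\log\log n$. In the last row we gain nothing, and for symmetric dense tensors the constant can be lowered further \cite{Li}.

When $\Lambda$ is small, theorem \ref{thm3} attains the exact statistical threshold in polynomial time. For example, with flat factors, $l_1=l_2=n^{1/5}$ and $l_3=n/2$, the threshold is $\gamma^2=4n\log n$. The better of unfolding and entrywise thresholding needs order $n^{7/5}\log n$ there.

Now let $D\asymp\log N$ and $\kappa_a=\min\{l_a,\sqrt{m_a}\}$. Then $\psi_a(D)\asymp l_a\log N$ for a sparse mode and $\psi_a(D)\asymp\sqrt{m_a\log N}$ for a dense one. If $s\ge1$ modes are sparse and the others are dense, listing the sparse modes first in \eqref{eq:Lambda} gives
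\[
\Lambda\lesssim\kappa_1\kappa_2\kappa_3(\log N)^{(s-1)/2}\asymp\Lambda_D .
\]
Theorems \ref{thm3} and \ref{thm4} then match up to a constant. For arbitrary sides they match up to a power of $\log N$, because $\Lambda_D\gtrsim\kappa_1\kappa_2\kappa_3/\log^2N$ and the right side of \eqref{eq:comp} is $\cO(\kappa_1\kappa_2\kappa_3\log N)$. Theorem \ref{thm4} concerns detection by polynomials. It is the customary evidence of computational hardness \cite{KWB} and does not prove that every efficient algorithm fails.

\section{Conclusion and future work}\label{sec:ccl}

The MSC scores recover a cluster precisely when each of its slices is above the BBP threshold, and no precision parameter is needed. Amplifying sums of a few slices recovers the whole tricluster at a lower signal, still without knowledge of its size. It remains open to describe MSC inside the critical window, and to find the exact trade-off between the constant $\zeta$ and the running time.

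\newpage
\begin{center}{\Large\bf Supplementary Material}\end{center}

\section{Notation}

Let $Z$ be a $p\times q$ matrix of i.i.d.\ standard normal entries, and let $s_0=\sqrt p+\sqrt q$. We use the following facts from \cite{Ver}.
\begin{itemize}
\item A $1$-Lipschitz function of a standard normal vector exceeds its mean by $x$ with probability at most $e^{-x^2/2}$.
\item We have $\E\|Z\|\le s_0$. If $p\le q$, then $\|ZZ^t-qI\|\lesssim\sqrt{pq}$ with probability at least $1-2e^{-p}$.
\item A coordinate of a uniform unit vector of $\R^q$ has sub-Gaussian norm $\cO(q^{-1/2})$.
\end{itemize}
For theorems \ref{thm1} and \ref{thm2} we put $p=m_2$, $q=m_3$, $\bu=\bw_2$ and $\bv=\bw_3$. Replacing $T_i$ by $-T_i$ does not change $T_i^tT_i$. So we may assume that the slices in $J_1$ are independent copies of
\[
T=\theta\bu\bv^t+Z ,
\]
while the other slices are independent copies of $Z$. By orthogonal invariance, the law of $T^tT$ does not depend on $\bu$. The joint law of $\|T\|$ and $\ip{\bx}{\bv}^2$, where $\bx$ is the top right singular vector of $T$, depends on neither $\bu$ nor $\bv$.

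\section{Perturbation bounds on top eigenvectors}

\begin{lemma}\label{lem:super}
Under the assumptions of theorem \ref{thm1}, let $r=(\E\|Z\|/\E\|T\|)^2$. Then $r\asymp n/\theta^2$ and $1-r\gtrsim1$. There is a deterministic $\omega\asymp1$ such that, with probability $1-\cO(m_1^{-1}n^{-3})$,
\begin{align*}
\tla_i&=1+\cO(\tau/\theta)&&\text{for all }i\in J_1,\\
\tla_i&=r\big(1+\cO(\tau/\sqrt n)\big)&&\text{for all }i\notin J_1,\\
|\ip{\bv_i}{\bv_j}|&=\omega+\cO(\tau/\theta)&&\text{for all distinct }i,j\in J_1.
\end{align*}
\end{lemma}

\begin{proof}
We first show that there is a constant $c_1>0$ with
\begin{equation}\label{eq:outlier}
\E\|T\|\ge s_0+c_1\theta\quad\text{for large }n.
\end{equation}
If $\theta\ge2s_0$, this follows from $\E\|T\|\ge\theta$. Otherwise we pass to a subsequence on which $p/n$, $q/n$ and $\theta^2/n$ converge. Since $\lim\theta^2/\sqrt{pq}>1$, the result of \cite[section 3.1]{BGN} states that, in probability,
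\[
\|T\|^2=\frac{(\theta^2+p)(\theta^2+q)}{\theta^2}+o(n)=s_0^2+\frac{(\theta^2-\sqrt{pq})^2}{\theta^2}+o(n).
\]
Gaussian concentration gives $\|T\|-\E\|T\|=\cO(1)$ in probability, and \eqref{eq:outlier} follows.

We have $\E\|T\|\asymp\theta$ and $\E\|Z\|\asymp\sqrt n$, so \eqref{eq:outlier} gives the claims on $r$. Each $\|T_i\|$ is within $\cO(\tau)$ of its mean except with probability $\cO((m_1n)^{-3})$. As $\tau\ll\sqrt n\lesssim\theta$, the largest $\la_i$ comes from $J_1$, and the two estimates of $\tla_i$ follow.

Let $\cG$ be the set of $Z$ with $\|Z\|\le s_0+c_1\theta/4$ and $\|T\|\ge s_0+3c_1\theta/4$. Its complement has probability at most $2e^{-c_1^2\theta^2/32}\ll(m_1n)^{-3}$. The second singular value of $T$ is at most $\|Z\|$, so on $\cG$ the top two singular values differ by at least $c_1\theta/2$. By Wedin's theorem \cite{Wed}, a perturbation $E$ then moves the top singular vector, up to sign, by $\cO(\|E\|/\theta)$.

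Hence $|\ip{\bv_i}{\bv_j}|$ is an $\cO(1/\theta)$-Lipschitz function of the two noise matrices on $\cG\times\cG$. Extend it to the whole space with the same Lipschitz constant, and let $\omega$ be the mean of the extension. Gaussian concentration and a union bound over pairs give the third estimate.

It remains to bound $\omega$. Evaluating $T$ on its top singular vectors gives $\|T\|\le\theta|\ip{\bx}{\bv}|+\|Z\|$, so $|\ip{\bx}{\bv}|\ge c_1/2$ on $\cG$. The law of $\pm\bx$ is invariant under orthogonal maps that fix $\bv$. For two independent slices, the components orthogonal to $\bv$ therefore have inner product $o(1)$ in probability. Thus $c_1^2/4-o(1)\le\omega\le1+o(1)$. \qed
\end{proof}

\begin{lemma}\label{lem:svd}
There is an absolute constant $C_1$ such that the following holds. Let $p\le q$, let $\bu,\bv$ be unit vectors, and let $\sigma^2\ge C_1\sqrt{pq}$. With probability at least $1-3e^{-p}$, the top left singular vector $\hat\bu$ of $M=\sigma\bu\bv^t+Z$ satisfies $\ip{\hat\bu}{\bu}^2\ge1/2$.
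\end{lemma}

\begin{proof}
Write $MM^t-qI=\sigma^2\bu\bu^t+E$. With the stated probability,
\[
\|E\|\le2|\sigma|\,\|Z\bv\|_2+\|ZZ^t-qI\|\le6|\sigma|\sqrt p+\cO(\sqrt{pq})\le\sigma^2/4 .
\]
Comparing the quadratic form at $\hat\bu$ and at $\bu$ gives $\sigma^2\ip{\hat\bu}{\bu}^2\ge\sigma^2-2\|E\|$. \qed
\end{proof}

\section{Proofs of theorems}

\subsection{Two fundamental lemmas}

The first lemma says that, below the threshold, the top eigenpair of a signal slice resembles that of a noise slice even when $\bv$ is known. Its first step is the second moment computation of \cite{MRZ}. Its second step bounds the overlap with $\bv$. Such bounds are known for spiked covariance matrices \cite{BKYY}, and we give a direct proof for our model.

\begin{lemma}\label{lem:sub}
Assume $p\asymp q\asymp n$ and $\theta^2\le(1-\eta)\sqrt{pq}$. Let $P$ and $Q$ be the laws of the top eigenpair $(\la,\pm\bx)$ of $T^tT$ and of $Z^tZ$. For each $\xi>0$ there is a constant $M$ such that $P(dP/dQ>M)\le\xi$ for large $n$.
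\end{lemma}

\begin{proof}
\emph{Step 1: the eigenvalue.} Let $\bar f(\la)$ be the likelihood ratio of $\la$ alone. To compute it we may take $\bu$ and $\bv$ independent and uniform. With $\bu',\bv'$ independent copies, Jensen's inequality gives
\begin{equation}\label{eq:second}
\E_P\bar f=\E_Q\bar f^2\le\E e^{\theta^2\ip{\bu}{\bu'}\ip{\bv}{\bv'}}
\le\sum_{j\ge0}\frac{((2j-1)!!)^2}{(2j)!}\Big(\frac{\theta^4}{pq}\Big)^j=\Big(1-\frac{\theta^4}{pq}\Big)^{-1/2},
\end{equation}
which is $\cO(1)$. Here we used $\E\ip{\bu}{\bu'}^{2j}\le(2j-1)!!/p^j$, and likewise for $\bv$.

\emph{Step 2: the overlap.} Keep $\bu,\bv$ uniform. Let $s=\|T\|$, with $T\bx=s\by$ and $T^t\by=s\bx$. Put $\alpha=\ip{\bx}{\bv}$, $\beta=\ip{\by}{\bu}$ and $W=\bu^tT\bv$. Note that $W-\theta$ is standard normal. We claim that $\E\alpha^2\lesssim1/n$.

Given $T$, the pair $(\bu,\bv)$ has density proportional to $e^{\theta W}$ on the product of the two spheres. The tangent field $\bv\mapsto\alpha(\bx-\alpha\bv)$ has divergence $(1-\alpha^2)-(q-1)\alpha^2=1-q\alpha^2$. The derivative of $W$ along this field is $s\alpha\beta-W\alpha^2$. Integrating by parts in $\bv$, and symmetrically in $\bu$, gives
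\begin{equation}\label{eq:ward}
\E[(q+\theta W)\alpha^2]=1+\theta\,\E[s\alpha\beta]=\E[(p+\theta W)\beta^2].
\end{equation}
The event $|W-\theta|>n^{1/4}$ has probability at most $2e^{-\sqrt n/2}$. By \eqref{eq:second} and Cauchy--Schwarz, the event $s>s_0+n^{1/4}$ has probability $\cO(e^{-\sqrt n/4})$. Since $\theta^2+\E s^2=\cO(n)$, these events contribute $o(1)$ to \eqref{eq:ward}.

Let $V=\max\{(q+\theta^2)\E\alpha^2,(p+\theta^2)\E\beta^2\}$. Using $\E|\alpha\beta|\le(\E\alpha^2\,\E\beta^2)^{1/2}$ in \eqref{eq:ward}, we obtain
\[
(1-o(1))V\le1+o(1)+(\chi+o(1))V,
\]
where
\[
\chi^2=\frac{\theta^2s_0^2}{(p+\theta^2)(q+\theta^2)}=1-\frac{(\sqrt{pq}-\theta^2)^2}{(p+\theta^2)(q+\theta^2)}.
\]
As $\chi$ is bounded away from $1$, we get $V=\cO(1)$, which proves the claim.

\emph{Step 3: the pair.} Now fix $\bv$ and keep $\bu$ uniform. The likelihood ratio of the whole matrix is $e^{-\theta^2/2}\E_\bu\cosh(\theta\bu^tT\bv)$, a nondecreasing function of $\|T\bv\|_2$. The ratio $dP/dQ$ is its conditional expectation given $(\la,\pm\bx)$ when $T$ is pure noise.

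For pure noise the eigenbasis of $T^tT$ is Haar distributed and independent of the eigenvalues $\la\ge\mu_2\ge\dots\ge\mu_q$. Given $\bx$ and the eigenvalues,
\[
\|T\bv\|_2^2=\la\alpha^2+(1-\alpha^2)\sum_{j\ge2}\mu_jg_j^2,
\]
where $(g_j)$ is uniform on the unit sphere of $\R^{q-1}$. This is nondecreasing in $\alpha^2$. Hence $dP/dQ=f(\la,\alpha^2)$, with $f$ nondecreasing in its second argument.

Under $Q$, $\alpha$ is independent of $\la$, so $\bar f(\la)$ is the average of $f(\la,\cdot)$. Whenever $\alpha_0^2\le M'/q$, it follows that
\[
f(\la,\alpha_0^2)\le\frac{\bar f(\la)}{Q(\alpha^2\ge M'/q)}.
\]
For fixed $M'$ the denominator has a positive limit. By steps 1 and 2 and Markov's inequality, we can fix $M'$ so that $\bar f\le M'$ and $\alpha^2\le M'/q$ hold together with $P$-probability at least $1-\xi$. \qed
\end{proof}

The second lemma describes one amplification step.

\begin{lemma}\label{lem:amp}
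There is an absolute constant $c_0\in(0,1/2]$ such that the following holds. Let $\bw\in\R^m$ be a unit vector with $l$ nonzero entries, where $m\le N$. Let $\by=\sigma\bw+\bz$ with $\bz$ standard normal, and let $h=\min\{H,\lfloor|\sigma|/(2\sqrt l)\rfloor\}$. With probability at least $1-2e^{-\sigma^2/32}$,
\begin{equation}\label{eq:amp}
\rho:=\frac{\ip{S_h(\by)}{\bw}^2}{\|S_h(\by)\|_2^2}\ge c_0\min\Big\{1,\ \frac{\sigma^2}{m}\,e^{c_0\sigma^2/l}\Big\}.
\end{equation}
\end{lemma}

\begin{proof}
We may take $\sigma>0$. Since $\|S_h(\by)-\by\|_\infty\le h$ and $\|\bw\|_1\le\sqrt l$,
\[
\ip{S_h(\by)}{\bw}\ge\sigma-h\sqrt l+\ip{\bz}{\bw}\ge\sigma/4
\]
except with probability $e^{-\sigma^2/32}$. If $\varphi$ is the density of a standard normal $g$, then $\E S_h(g)^2=2\int_0^\infty x^2\varphi(x+h)\,dx\le e^{-h^2/2}$. Therefore $\E\|S_h(\by)\|_2^2\le\sigma^2+l+me^{-h^2/2}$. The norm is $1$-Lipschitz in $\bz$, so it exceeds its mean by $\sigma/4$ with probability at most $e^{-\sigma^2/32}$. Outside these two events,
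\[
\frac1\rho\lesssim1+\frac{l+me^{-h^2/2}}{\sigma^2}.
\]
If $\sigma^2<4l$, this is $\cO(m/\sigma^2)$, and the exponential in \eqref{eq:amp} is bounded. If $\sigma^2\ge4l$ and $h=H$, it is $\cO(1)$. Otherwise $\sigma^2\ge4l$ and $h\ge\sigma/(4\sqrt l)$, so it is $\cO(1+me^{-\sigma^2/(32l)}/\sigma^2)$. Each case gives \eqref{eq:amp}. \qed
\end{proof}

Let $\kappa=\min\{l,\sqrt m\}$. As $N\to\infty$, inequality \eqref{eq:amp} yields
\begin{align}
\sigma^2\gg l\log N&\ \Longrightarrow\ \rho\ge c_0,\label{eq:full}\\
\sigma^2\gg\kappa\log N&\ \Longrightarrow\ \rho\ge c_0\min\{1,\sigma^2/\kappa^2\}.\label{eq:part}
\end{align}
For \eqref{eq:part}, use \eqref{eq:full} if $\kappa=l$, and drop the exponential if $\kappa=\sqrt m$.

\subsection{Proof of theorem \ref{thm1}}\label{pf1}

Let $g\asymp n^{-1/2}$ be the mean absolute value of a coordinate of a uniform unit vector of $\R^q$. The vectors $\bv_j$ with $j\notin J_1$ are independent and uniform up to sign. Condition on $\bv_i$, apply Hoeffding's inequality for sub-Gaussian variables, and take a union bound. With probability $1-\cO(m_1^{-1}n^{-3})$,
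\begin{align*}
\sum_{j\notin J_1,\,j\ne i}|\ip{\bv_i}{\bv_j}|&=(m_1-l)g+\cO(\tau\sqrt\nu)&&\text{for all }i,\\
|\ip{\bv_i}{\bv_j}|&=\cO(\tau/\sqrt n)&&\text{for all }i\notin J_1,\ j\in J_1.
\end{align*}
A possibly missing term $g$ is absorbed in the first error, since $\nu\ge1/n$. Note also that $(m_1-l)g\asymp\nu\sqrt n$. We combine these estimates with lemma \ref{lem:super}.

For $i\in J_1$,
\begin{align*}
\sum_{j\in J_1}c_{ij}&=1+(l-1)\omega+\cO(l\tau/\theta),\\
\sum_{j\notin J_1}c_{ij}&=r(m_1-l)g+\cO\big(r\tau(\sqrt\nu+\nu)\big).
\end{align*}
For $i\notin J_1$,
\begin{align*}
\sum_{j\in J_1}c_{ij}&=\cO(rl\tau/\sqrt n)=\cO(l\tau/\theta),\\
\sum_{j\notin J_1}c_{ij}&=r^2\big(1+(m_1-l)g\big)+\cO\big(r^2\tau(\sqrt\nu+\nu)\big).
\end{align*}
Since $r\asymp n/\theta^2$ and $r\le1$, all the errors are $\cO(\Delta)$. Define
\[
d_{\rm in}=1+(l-1)\omega+r(m_1-l)g,\qquad d_{\rm out}=r^2\big(1+(m_1-l)g\big).
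\]
Then
\[
d_{\rm in}-d_{\rm out}=(1-r^2)+(l-1)\omega+r(1-r)(m_1-l)g\gtrsim l+r\nu\sqrt n\asymp G .
\]

Finally we check that $\Delta\ll G$. Both $\tau l/\theta$ and $\tau r\nu$ are $\cO(\tau G/\sqrt n)=o(G)$, and this settles the case $\nu\ge1$. If $\nu<1$, then $m_1\le n+l$, so $\tau^2\lesssim l\log n$. The arithmetic--geometric mean inequality gives $G\gtrsim n^{1/4}\sqrt{lr\nu}$. Hence $\tau r\sqrt\nu\lesssim G\,n^{-1/4}\sqrt{\log n}=o(G)$. \qed

\subsection{Proof of theorem \ref{thm2}}\label{pf2}

Choose $I$ uniformly in $J_1$ and reveal $J_1\setminus\{I\}$. Then $I$ is uniform among the remaining $m'=m_1-l+1$ indices. The revealed slices carry no information on $I$, so we condition on them. The remaining eigenpairs $Y_i$ are independent, with law $P$ for $i=I$ and law $Q$ otherwise.

An estimator of $J_1$ yields an estimator $\hat I$ that is correct whenever the former is. With $\xi$ and $M$ as in lemma \ref{lem:sub},
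\[
\Pr(\hat I=I)\le\xi+\frac1{m'}\sum_i\E_{Q^{\otimes m'}}\Big[\frac{dP}{dQ}(Y_i)\,\mathbf 1\Big\{\frac{dP}{dQ}(Y_i)\le M,\ \hat I=i\Big\}\Big]\le\xi+\frac M{m'}.
\]
Let $n\to\infty$ and then $\xi\to0$. \qed

\subsection{Proof of theorem \ref{thm3}}\label{pf3}

For a triple in $\cL$, write $\rho_a=\ip{\bx_a}{\bw_a}^2$. We follow a single path through the list. In each round we choose the mode to update and the threshold of lemma \ref{lem:amp}, using the true factors and the earlier copies. This is legitimate because the algorithm tries every choice and discards no triple.

Conditionally on the earlier copies, an update of mode $c$ in round $j$ sees $\sigma\bw_c+\bz$, with $\bz$ standard normal and
\[
\sigma^2=\pi_j\gamma^2\rho_a\rho_b .
\]
Every update below has $\sigma^2\gtrsim\log^{3/2}N$. So \eqref{eq:amp} holds in all of the at most $R$ updates with probability $1-o(1)$, and we work on this event.

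Let $\pi=\pi_R\asymp(\log\log N)^{-2}$ be the smallest share. For each mode,
\begin{equation}\label{eq:kappa}
\kappa_a\ge\sqrt{l_a}\ge\log^{3/2}N,\qquad\text{so}\qquad\pi\kappa_a\gg\log N.
\end{equation}
Since $l\log(1+\sqrt m/l)\ge(\log2)\min\{l,\sqrt m\}$, condition \eqref{eq:comp} implies $\gamma^2\gtrsim\kappa_1\kappa_2\kappa_3$.

Suppose first that $\gamma^2\ge C_0\sqrt{m_1m_2m_3}$, where $C_0=4C_1/\delta$. The two modes of smallest dimension satisfy $m_a\le m_bm_c$. By lemma \ref{lem:svd}, the triple of line 2 has $\rho\ge1/2$ in these two modes with probability $1-o(1)$, and we go directly to step 3.

Otherwise $\gamma^2\ge\zeta\Lambda$. Let $(a,b,c)$ attain the minimum in \eqref{eq:Lambda}. Then
\begin{equation}\label{eq:sliceLB}
\gamma^2\gtrsim l_a\kappa_b\kappa_c .
\end{equation}
Take $\bx_a\in U_k$ supported in $J_a$, with the signs of $\bw_a$. It satisfies $\rho_a\ge k/(A^2l_a)$.

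\medskip\noindent\emph{Step 1: reaching $\max\{\rho_b,\rho_c\}\ge c_0$ without changing $\bx_a$.}
Suppose that $\Lambda=l_a\sqrt{m_bm_c}$, and name the modes so that $m_b\le m_c$. The signal in $\cA(\bx_a)$ has squared norm at least $\delta\zeta k\sqrt{m_bm_c}/(4A^2)$. For large $k$, lemma \ref{lem:svd} shows that a triple of line 4 has $\rho_b\ge1/2$ with probability $1-o(1)$.

Suppose instead that $\Lambda=l_al_bl_c\psi$, where $\psi=\log(1+B)$ and $B=\sqrt{m_cL_b}/l_c$. Start from a coordinate vector $\bx_b$ with $\rho_b\ge1/l_b$. Put
\[
M_j=\frac{\zeta\delta k}{32A^2j^2},\qquad X_j=\exp(2^j-2),\qquad Y_j=c_0M_j^2X_j .
\]
In rounds $2j-1$ and $2j$, the share multiplied by $\gamma^2\rho_a$ is at least $M_jl_bl_c\psi$. As $X_j$ grows doubly exponentially, we can choose the constant $k$ so large that
\[
c_0M_jX_j\ge2\quad\text{and}\quad c_0Y_j\ge2^{j+2}\qquad\text{for all }j\ge1 .
\]
Assume that $\rho_b\ge X_j/l_b$ before round $2j-1$, which is true for $j=1$. Update mode $c$. Here $\sigma^2\ge M_jX_jl_c\psi$, so by \eqref{eq:amp} either $\rho_c\ge c_0$ and we stop, or
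\[
\rho_c\ge c_0M_jX_j\,\frac{l_c\psi}{m_c}(1+B)^2 .
\]
In the latter case update mode $b$. Since $(1+B)\psi\ge B$,
\[
\sigma^2\ge M_jl_bl_c\psi\rho_c\ge Y_jl_b\,\frac{l_c^2B^2}{m_c}=Y_jl_bL_b .
\]
We have $l_b^2/m_b\ge e^{-L_b}$ and $L_b\ge1$. So by \eqref{eq:amp} either $\rho_b\ge c_0$ and we stop, or
\[
l_b\rho_b\ge c_0Y_jL_b\,\frac{l_b^2}{m_b}\,e^{c_0Y_jL_b}\ge e^{(c_0Y_j-1)L_b}\ge X_{j+1}.
\]
This restores the assumption for $j+1$. For $j=\lceil\log_2\log N\rceil$ we have $X_{j+1}>N\ge l_b\rho_b$. Hence we stop within $R-3$ rounds.

\medskip\noindent\emph{Step 2: two modes with constant correlation.}
Inequality \eqref{eq:sliceLB} is symmetric in $b$ and $c$, so we may assume $\rho_b\ge c_0$. We still have $\rho_a\gtrsim1/l_a$. Update mode $c$. Here $\sigma^2\gtrsim\pi\kappa_b\kappa_c\gg\kappa_c\log N$, so \eqref{eq:part} gives $\rho_c\gtrsim\min\{1,\pi\kappa_b/\kappa_c\}$. Next update mode $a$. By \eqref{eq:kappa} and \eqref{eq:sliceLB},
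\[
\sigma^2\gtrsim\pi l_a\kappa_b\min\{\kappa_c,\pi\kappa_b\}\gg l_a\log N,
\]
and \eqref{eq:full} gives $\rho_a\ge c_0$.

\medskip\noindent\emph{Step 3: the remaining mode.}
In every case, two modes now have $\rho\ge c_0$. Call them $a$ and $b$, and update mode $c$. Here $\sigma^2\gtrsim\pi\gamma^2\gg\kappa_c\log N$, so $\rho_c\gtrsim\min\{1,\pi\gamma^2/\kappa_c^2\}$. Let $l_{\min}$ and $l_{\rm med}$ be the smallest and the median side. Using $\gamma^2\gtrsim\kappa_1\kappa_2\kappa_3$ and \eqref{eq:kappa}, we find
\begin{align*}
\gamma^2\rho_1\rho_2\rho_3&\gtrsim\min\{\kappa_1\kappa_2\kappa_3,\ \pi\kappa_a^2\kappa_b^2\}\ge\min\{\sqrt{l_1l_2l_3},\ \pi l_al_b\}\\
&\ge l_{\rm med}\min\{\sqrt{l_{\min}},\ \pi l_{\min}\}.
\end{align*}
Therefore the final list contains a triple with
\begin{equation}\label{eq:good}
\gamma^2\rho_1\rho_2\rho_3\gg l_{\rm med}\log N .
\end{equation}

\medskip\noindent\emph{Step 4: selection.}
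The list has $\cO(N^{k+2})$ members and is independent of $\cB$. With probability $1-o(1)$, all its members satisfy
\[
|\cB(\bx_1,\bx_2,\bx_3)|=\tfrac12\gamma\sqrt{\delta\rho_1\rho_2\rho_3}+\cO(\sqrt{\log N}).
\]
So the triple selected in line 9 also satisfies \eqref{eq:good}.

\medskip\noindent\emph{Step 5: exact recovery.}
For each mode, $\by_c=\sigma_c\bw_c+\bz_c$ with $\bz_c$ standard normal and
\[
\sigma_c^2\ge\delta\gamma^2\rho_1\rho_2\rho_3/4\gg l_{\rm med}\log N .
\]
With probability $1-o(1)$, we have $\|\bz_c\|_\infty\le\sqrt{2\log m_c}$ in all three modes. By $A$-flatness, the following three properties of a mode are then equivalent:
\[
\sigma_c^2\gg l_c\log N,\qquad\|\by_c\|_\infty\gg\sqrt{\log N},\qquad\min_{i\in J_c}|\by_c(i)|\gg\sqrt{\log N}.
\]
They hold for the two modes with the smallest sides. Hence they hold for the two modes with the largest $\|\by_c\|_\infty$, which we now call $a$ and $b$.

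It follows that $\hat J_a=J_a$. The restriction of $\bz_a$ to $J_a$ has norm at most $\sqrt{2l_a\log N}\ll|\sigma_a|$, so $|\ip{\hat\bw_a}{\bw_a}|=1-o(1)$. The same holds for mode $b$.

The copy $\cF$ is independent of everything used so far. Thus $\cF(\hat\bw_a,\hat\bw_b)=\sigma\bw_c+\bz$, with $\bz$ standard normal and $|\sigma|=(1-o(1))\gamma/\sqrt{1+\eta}$. By \eqref{eq:stat}, for large $N$,
\[
|\sigma\bw_c(i)|>\sqrt{2\log m_c}+\sqrt{2\log l_c}\qquad\text{for all }i\in J_c .
\]
With probability $1-o(1)$ we have $|\bz(i)|\le\sqrt{2\log l_c}$ on $J_c$ and $|\bz(i)|\le\sqrt{2\log m_c}$ elsewhere. Line 11 then returns $J_c$. \qed

\subsection{Proof of theorem \ref{thm4}}\label{pf4}

Let $\bw_a'$ be an independent copy of $\bw_a$. The formula of \cite[theorem 2.6]{KWB} for additive Gaussian noise reads
\[
{\rm Adv}_D^2=\sum_{d=0}^D\frac{\gamma^{2d}}{d!}\prod_{a=1}^3\E\ip{\bw_a}{\bw_a'}^d .
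\]
The odd terms vanish. Fix an even $d\ge2$ and a mode, and drop the index of the mode.

The variable $S=l\ip{\bw}{\bw'}$ is a sum of $|J\cap J'|$ independent signs, and $|J\cap J'|$ is hypergeometric. The mean of a convex function of a hypergeometric variable is at most its mean under the corresponding binomial law \cite[theorem 4]{Hoe}. Hence
\[
\E\cosh(xS)=\E(\cosh x)^{|J\cap J'|}\le\exp\Big(\frac{l^2}{m}(\cosh x-1)\Big).
\]
Take $x=\log(1+B)$ with $B=\sqrt{md}/l$. Then $\cosh x-1=B^2/(2+2B)\le B^2/2$, so $\E\cosh(xS)\le e^{d/2}$. Since $(xS)^d\le d!\cosh(xS)$ and $lx=\psi(d)$,
\[
\E\ip{\bw}{\bw'}^d\le\frac{d!\,e^{d/2}}{\psi(d)^d}.
\]
Concavity of the logarithm gives $\psi(d)\ge\sqrt{d/D}\,\psi(D)$ for $d\le D$. Using $d!\le d^d$ and $e^{3/2}<9/2$, the term of degree $d$ is at most
\[
\Big(\frac{e^{3/2}\gamma^2d^2}{\psi_1(d)\psi_2(d)\psi_3(d)}\Big)^d\le\Big(\frac12\sqrt{\frac dD}\Big)^d\le\frac{d\,2^{-d}}D .
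\]
The sum of $d\,2^{-d}$ over even $d\ge2$ is $8/9$, which proves the theorem. \qed

\end{document}
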